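\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathcal S}
\renewcommand{\d}{\mathrm d}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{\LARGE \bf A Sharp Ceiling on the Probability of Being in a Convex Goal at a Deadline for Lipschitz Systems with Additive Process and Measurement Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how likely a partially observed nonlinear system can be to occupy a convex goal set at a deadline. The systems considered have globally Lipschitz drift and sensor, constant nondegenerate noise matrices, and a known initial state. First, it is shown that no output-feedback policy, in any dimension, achieves more than the largest mass that one Gaussian law gives to a translate of the goal. The variance of this law solves a scalar Riccati equation in the Lipschitz constants and noise levels. An arbitrary goal obeys the bound for the ball of the same volume. Then, it is shown that a linear system with a Kalman--Bucy filter comes arbitrarily close to the convex bound from every initial state, so the bound is the exact limit over the class. A matrix version covers linear drifts with Lipschitz sensors, Gaussian initial states, and possibly degenerate process noise. The results extend the worst-case form of the Bobrovsky--Zakai mean-square bound to every convex set, and an example shows that Fisher information and binary tests alone cannot yield them. Finally, it is proved that no observer for a system in the first class keeps its error bounded for all time with positive probability, and the least possible growth of the error is identified.
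\end{abstract}

\section{Introduction}

A probabilistic certificate is useful only if the probability it is asked to certify can be achieved. When a controller cannot be certified at a given risk level, the designer needs to know whether to look for a better certificate or for a better sensor. Deciding this requires a bound that holds for all controllers.

The question arises in fixed-time stabilization, where a goal must be attained by a deadline that does not depend on the initial state \cite{polyakov}. For stochastic systems, Lyapunov conditions were first used to bound the mean settling time \cite{yu}. Black, Fainekos, Hoxha and Panagou \cite{black} ask instead for success with a prescribed probability $p_g^*\in(0,1)$ under noisy measurements. They propose sufficient conditions in terms of noise levels, Lipschitz constants, and a bound on the observer error, and they leave the reduction of conservatism to future work. This raises the question of which values of $p_g^*$ such data permit at all.

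The known limits do not settle it. The closest is due to Bobrovsky and Zakai \cite{bz}, who bound the mean-square error of a nonlinear filter from below by that of a linear one. A lower bound on a moment, however, is compatible with a success probability arbitrarily close to one. The same is true of bounds on exponential moments \cite{merhav} and on expected control costs \cite{pacelli}. Bounds of Ziv--Zakai type \cite{czz,bell} do control tails, but for one scalar projection of the error at a time. Shift Harnack inequalities \cite{wang} compare the law of a diffusion with one translate of itself. For general convex sets, the exact answer in linear Gaussian problems comes from Anderson's inequality \cite{anderson}, and for nonlinear models it is available in the asymptotic theory of estimation \cite{hajek}.

To our knowledge, no sharp non-asymptotic bound is known for nonlinear systems and general convex goals. This paper gives one. Let the drift be globally $\lambda$-Lipschitz in the state, let the noise-normalized sensor be globally $\sqrt\mu$-Lipschitz, and let the additive process noise have covariance rate at least $qI$. Then, from any initial state and under any policy, every convex set $\S$ satisfies
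\begin{equation}\label{eq.intro}
\P\{x_T\in\S\}\le\sup_{a\in\R^n}\N(a,\bar s_TI)(\S),
\end{equation}
where, with $\kappa=\sqrt{\lambda^2+q\mu}$,
\begin{equation}\label{eq.sbar}
\bar s_t=\frac{q}{\lambda+\kappa\coth(\kappa t)}\qquad(\bar s_t=qt\text{ if }\kappa=0).
\end{equation}
The contributions are the following:
\begin{enumerate}
\item a proof of \eqref{eq.intro}, of the same bound for the error of any estimator, of a volume bound for nonconvex goals, and of a matrix version for linear drifts (Theorems \ref{thm.geometry} and \ref{thm.ceiling});
\item a linear system whose success probability approaches \eqref{eq.intro} uniformly in the initial state, so that no smaller bound holds for the class (Theorem \ref{thm.attain}); and
\item a proof that the all-time observer bound assumed in \cite[Assumption 1]{black} fails for every system in this class, together with the sharp growth rate of the error when $\kappa>0$ (Theorem \ref{thm.observer}).
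\end{enumerate}

The proof draws on three earlier ideas. Shifting the trajectory by a deterministic path is the device of \cite{bz}. Comparing maxima of likelihood ratios by interpolation goes back to Slepian \cite{slepian}, and for static Gaussian models with equal weights the comparison used here is Mourtada's theorem on the Wills functional \cite[Thm.~4.1]{mourtada}. Moment maps and their contraction property come from \cite{cek,klartag}; see also \cite{fathi}. The main new step is Theorem \ref{thm.geometry}. It uses a moment map to build, for each convex body, a weighted test among infinitely many shifts that bounds the probability of the body and loses nothing in the Gaussian case.

\section{Preliminaries and Problem Formulation}

The Euclidean norm is $|\cdot|$. For $\Sigma\succ0$, the measure $\N(0,\Sigma)$ is written $\gamma_\Sigma$ and its density $\phi_\Sigma$; the subscript is dropped when $\Sigma=I$. For a Borel set $\S\subset\R^n$, define
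\[
\bar p(\Sigma,\S)\triangleq\sup_{a\in\R^n}\gamma_\Sigma(\S+a).
\]
By Anderson's inequality, this equals $\gamma_\Sigma(\S)$ when $\S$ is convex and symmetric about the origin. The $\chi^2_n$ distribution function is $F_n$. A convex body is a compact convex set with nonempty interior.

\subsection{Mathematical Preliminaries}

Two lemmas are needed for the main results. The first says that the expected maximum of several likelihood ratios grows with the distances between their drifts, even when the drifts are chosen by feedback.

\begin{Lemma}[Comparison]\label{lem.comparison}
Let $W$ be a standard Brownian motion for a filtration $(\F_t)$, let $\theta_1,\dots,\theta_N\in\R^n$, and let $J_t\succeq0$ be deterministic and continuous. Suppose that bounded progressively measurable processes $H^1,\dots,H^N$ satisfy
\[
|H^i_t-H^j_t|^2\le(\theta_i-\theta_j)^\top J_t(\theta_i-\theta_j).
\]
Let $\d L^i_t=L^i_t\langle H^i_t,\d W_t\rangle$, with $L^i_0>0$ integrable and $\F_0$-measurable. Put $R=\int_0^TJ_t\,\d t$ and let $\eta\sim\N(0,R)$ be independent of $\F_0$. Then
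\[
\E\max_iL^i_T\le\E\max_iL^i_0\,e^{\langle\theta_i,\eta\rangle-\frac12\theta_i^\top R\theta_i}.
\]
\end{Lemma}
\begin{proof}
See Appendix \ref{app.comparison}.
\end{proof}

\begin{Lemma}[Moment Map]\label{lem.moment}
Let $K$ be a convex body with $\int_Kz\,\gamma(\d z)=0$, and let $\nu=\gamma(\cdot\cap K)/\gamma(K)$. There is a convex $C^1$ function $\psi:\R^n\to\R$ such that $\int e^{-\psi}=1$, the map $\nabla\psi$ is $1$-Lipschitz, and $\nabla\psi$ pushes $e^{-\psi(z)}\d z$ forward to $\nu$. If $K$ is a centered ball, $\psi$ may be taken rotation invariant.
\end{Lemma}
\begin{proof}
This is known from \cite{cek,klartag}; see \cite[Thm.~2.1 and the proof of Cor.~2.4]{fathi}. A proof of the form stated here is included in Appendix \ref{app.moment}.
\end{proof}

The systems under study are
\begin{subequations}\label{eq.system}
\begin{align}
\d x_t&=f(x_t,u_t)\,\d t+\sigma_x\,\d w_t,& x_0&=m+\Sigma_0^{1/2}\xi,\\
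\d y_t&=h(x_t)\,\d t+\sigma_y\,\d v_t,& y_0&=0,
\end{align}
\end{subequations}
with $x_t\in\R^n$ and any finite number of inputs and outputs. The matrices $\sigma_x,\sigma_y$ are constant, $\sigma_y$ is invertible, and $\Sigma_0\succeq0$. The map $f$ is continuous and is globally Lipschitz in $x$ uniformly in $u$, and $h$ is globally Lipschitz.

A \emph{policy} produces an input $u_t$ and an estimate $\hat x_t$ as Borel nonanticipative functions of time, of the path $y$, and of a seed $\zeta$ with values in a Polish space. The seed carries any randomization or prior information, and $m$ may be a function of it. Thus $\Sigma_0=0$ describes a known initial state. No bound is placed on the input or on the memory of the policy, so all observer-based controllers are included. The estimation error is $e_t=x_t-\hat x_t$, and the choice $\hat x\equiv0$ makes $e_t$ the state itself.

A \emph{closed loop} is a weak solution of \eqref{eq.system} under a policy. Here $W=(w,v)$ is a standard Brownian motion for the underlying filtration, and $\zeta$ and $\xi\sim\N(0,I)$ are independent and $\F_0$-measurable. Only policies that admit a closed loop are considered.

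\begin{Lemma}[Uniqueness in Law]\label{lem.unique}
The system, the policy, and the law of $\zeta$ determine the law of $(\zeta,x,y)$ on $[0,T]$.
\end{Lemma}
\begin{proof}
See Appendix \ref{app.unique}.
\end{proof}

\subsection{Problem Formulation}

Two classes of systems are treated. The first is specified by Lipschitz constants and noise levels, as in \cite[Assumption 2]{black}. Unlike in that work, the constants are global and the noise matrices do not depend on the state.

\begin{Assumption}[Lipschitz Drift]\label{ass.lip}
There are $q>0$ and $\lambda,\mu,s_0\ge0$ with $\lambda s_0\le q$ such that $\sigma_x\sigma_x^\top\succeq qI$, $\Sigma_0=s_0I$, and, for all $x,x',u$,
\begin{align*}
|f(x,u)-f(x',u)|&\le\lambda|x-x'|,\\
|\sigma_y^{-1}(h(x)-h(x'))|&\le\sqrt\mu\,|x-x'|.
\end{align*}
In this case set $A=-\lambda I$, $Q=qI$ and $C=\sqrt\mu\,I$.
\end{Assumption}

\begin{Assumption}[Linear Drift]\label{ass.lin}
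The drift is $f(x,u)=Ax+b(u)$, and there is a matrix $C$ such that, for all $x,x'$,
\[
|\sigma_y^{-1}(h(x)-h(x'))|\le|C(x-x')|.
\]
In this case set $Q=\sigma_x\sigma_x^\top$, which may be singular.
\end{Assumption}

Under either assumption, let $\Sigma_t$ solve
\begin{equation}\label{eq.riccati}
\dot\Sigma_t=A\Sigma_t+\Sigma_tA^\top+Q-\Sigma_tC^\top C\Sigma_t
\end{equation}
from $\Sigma_0$. Throughout, the deadline $T>0$ is such that $\Sigma_T\succ0$. This is automatic under Assumption \ref{ass.lip}, where $\Sigma_t=s_tI$ with
\begin{equation}\label{eq.scalar}
\dot s_t=q-2\lambda s_t-\mu s_t^2.
\end{equation}
The solution of \eqref{eq.scalar} from $s_0=0$ is $\bar s_t$ of \eqref{eq.sbar}.

\begin{Problem}\label{prob}
Fix the constants in Assumption \ref{ass.lip}, or the matrices $A,Q,C,\Sigma_0$ in Assumption \ref{ass.lin}. Given a deadline $T$ and a convex Borel set $\S$, find the supremum of $\P\{x_T\in\S\}$ over all systems satisfying the assumption and all policies.
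\end{Problem}

The event $\{x_T\in\S\}$ is the one evaluated in the proof of \cite[Thm.~1]{black}. It contains the event that the state enters the goal by time $T$ and remains there. Merely touching the goal at some time before $T$ is a weaker requirement, which is not bounded in this paper.

\section{The Limit of Risk-Aware Goal Reaching}

This section shows that the answer to Problem \ref{prob} is $\bar p(\Sigma_T,\S)$. It begins with a property of random vectors that implies this bound, and then proves that every closed loop has the property.

\subsection{Spread Random Vectors}

\begin{Definition}\label{def.spread}
Let $\Sigma\succ0$. A random vector $e\in\R^n$ is \textbf{$\Sigma$-spread} if, for all $N$, all shifts $\theta_1,\dots,\theta_N\in\R^n$, all weights $c_i>0$, and all Borel partitions $E_1,\dots,E_N$ of $\R^n$,
\begin{equation}\label{eq.spread}
\sum_ic_i\,\P\{e+\theta_i\in E_i\}\le\int\max_ic_i\,\phi_\Sigma(z-\theta_i)\,\d z.
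\end{equation}
\end{Definition}

In words, identifying one of finitely many shifts in the noise $e$ is never easier than in $\N(0,\Sigma)$ noise. Adding a constant to $e$ preserves the property, since the partition can be translated. By conditioning, so does adding an independent random vector.

\begin{Theorem}\label{thm.geometry}
Let $e$ be $\Sigma$-spread and let $\S$ be a Borel set.
\begin{enumerate}
\item[(i)] If $\S$ is convex, then $\P\{e\in\S\}\le\bar p(\Sigma,\S)$.
\item[(ii)] If $\vol\S<\infty$, then $\P\{e\in\S\}\le\gamma_\Sigma(\mathcal E)$, where $\mathcal E$ is the ellipsoid $\{z^\top\Sigma^{-1}z\le r^2\}$ with $\vol\mathcal E=\vol\S$.
\end{enumerate}
\end{Theorem}
\begin{proof}
A linear change of variables reduces the claims to $\Sigma=I$. For nonnegative functions $\rho$ and $k$, write
\[
(\rho\star k)(z)=\sup_{\theta}\rho(z-\theta)k(\theta).
\]
This function is lower semicontinuous whenever $\rho$ is.

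\emph{Step 1: a weight adapted to a convex body.} Let $K,\nu,\psi$ be as in Lemma \ref{lem.moment}, and define
\[
k(\theta)=\inf_{a\in\R^n}\frac{e^{-\psi(\theta+a)}}{\phi(a)}.
\]
As an infimum of log-concave functions of $\theta$, the weight $k$ is log-concave. By construction $\phi\star k\le e^{-\psi}$, and so
\begin{equation}\label{eq.upper}
\int\phi\star k\le1.
\end{equation}
Fix $z$ and put $a=\nabla\psi(z)$. Since $\nabla\psi$ is $1$-Lipschitz, every $d\in\R^n$ satisfies
\begin{align*}
\psi(z+d)&\le\psi(z)+\langle a,d\rangle+\tfrac12|d|^2,\\
\log\phi(a+d)&=\log\phi(a)-\langle a,d\rangle-\tfrac12|d|^2.
\end{align*}
Adding these shows that the infimum defining $k(z-a)$ is attained at $a$. Hence $k(z-a)=e^{-\psi(z)}/\phi(a)$. Now take $\theta=z-\nabla\psi(z)$ in the definition of $\star$. For every lower semicontinuous $\rho\ge0$,
\begin{align}
\int\rho\star k&\ge\int\frac{\rho(\nabla\psi(z))}{\phi(\nabla\psi(z))}\,e^{-\psi(z)}\,\d z\nonumber\\
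&=\int\frac{\rho}{\phi}\,\d\nu=\frac1{\gamma(K)}\int_K\rho.\label{eq.lower}
\end{align}

\emph{Step 2: convex bodies.} Suppose for now that $e$ has a continuous density $\rho$. In \eqref{eq.spread} take $c_i=k(\theta_i)$, omitting zero weights, and let $E_i$ be the set where $c_i\rho(z-\theta_i)$ is largest, with ties given to the smallest index. This yields
\[
\int\max_ik(\theta_i)\rho(z-\theta_i)\,\d z\le\int\phi\star k.
\]
A supremum of continuous functions on $\R^n$ is the supremum of a countable subfamily. Monotone convergence and \eqref{eq.upper} therefore give
\begin{equation}\label{eq.middle}
\int\rho\star k\le1.
\end{equation}
Together with \eqref{eq.lower}, this shows that $\P\{e\in K\}\le\gamma(K)$.

For an arbitrary convex body $K$, the function $a\mapsto\gamma(K+a)$ attains its maximum. Its gradient, which is $-\int_{K+a}z\,\gamma(\d z)$, vanishes at a maximizer $a$. Applying the above to $e+a$ and $K+a$ gives $\P\{e\in K\}\le\bar p(I,K)$.

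\emph{Step 3: sets of given volume.} Keep the continuous density $\rho$, and suppose $0<\vol\S<\infty$. Let $K$ be the centered ball with the volume of $\S$, and take $\psi$ rotation invariant. Then $k$ is rotation invariant and log-concave, so its nonempty superlevel sets are centered balls. Let $\rho^\circ$ be the function for which $\{\rho^\circ>a\}$ is the open centered ball with the volume of $\{\rho>a\}$, for each $a>0$.

We use a standard rearrangement argument (cf.\ \cite{melbourne}). For $t>0$,
\[
\{\rho\star k>t\}=\bigcup_{a,b>0,\ ab=t}\big(\{\rho>a\}+\{k>b\}\big).
\]
By the Brunn--Minkowski inequality, replacing $\rho$ by $\rho^\circ$ does not increase the volume of any set in this union. After the replacement the sets are concentric balls, so the volume of their union is the supremum of their volumes. Integrating over $t$ gives $\int\rho^\circ\star k\le\int\rho\star k$. By \eqref{eq.lower} and \eqref{eq.middle},
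\[
\int_\S\rho\le\int_K\rho^\circ\le\gamma(K)\int\rho^\circ\star k\le\gamma(K).
\]

\emph{Step 4: approximation.} By inner regularity it suffices to treat nonempty compact $\S$. In (i), the compact subset is replaced by its convex hull, which is compact and still lies in the original set. Let $\S^\epsilon$ be the closed $\epsilon$-neighborhood of $\S$, and let $\eta\sim\N(0,I)$ be independent of $e$. For $\tau>0$, the vector $e+\tau\eta$ is $I$-spread and has a continuous density, and
\[
\P\{e\in\S\}\le\P\{e+\tau\eta\in\S^\epsilon\}+\P\{\tau|\eta|>\epsilon\}.
\]
Apply Step 2 or Step 3 to $\S^\epsilon$, let $\tau\to0$, and then let $\epsilon\to0$. Both bounds converge to those for $\S$, because $\phi$ is bounded and $\vol(\S^\epsilon\setminus\S)\to0$.
\end{proof}

\subsection{The Ceiling for Output Feedback}

\begin{Theorem}\label{thm.ceiling}
Suppose that Assumption \ref{ass.lip} or \ref{ass.lin} holds and that $\Sigma_T\succ0$. Under every policy, $x_T$ and $x_T-\hat x_T$ are $\Sigma_T$-spread. In particular, they obey both bounds of Theorem \ref{thm.geometry}, and for every convex Borel set $\S$,
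\[
\P\{x_T\in\S\}\le\bar p(\Sigma_T,\S).
\]
\end{Theorem}
\begin{proof}
It suffices to treat $e=x_T-\hat x_T$. The proof expresses each shift of $e$ as a change of measure and then applies Lemma \ref{lem.comparison}.

\emph{Step 1: the shift.} Let $\Lambda_t$ solve
\[
\dot\Lambda_t=-(A-\Sigma_tC^\top C)^\top\Lambda_t,\qquad\Lambda_T=\Sigma_T^{-1},
\]
and put $\Theta_t=\Sigma_t\Lambda_t$. Then $\Theta_T=I$, and \eqref{eq.riccati} gives
\begin{equation}\label{eq.hamilton}
\dot\Theta=A\Theta+Q\Lambda,\qquad\dot\Lambda=-A^\top\Lambda+C^\top C\Theta.
\end{equation}
The derivative of $\Lambda_t^\top\Theta_t$ is therefore
\[
J_t\triangleq\Lambda_t^\top Q\Lambda_t+\Theta_t^\top C^\top C\Theta_t.
\]
With $D=\Sigma_0^{1/2}\Lambda_0$, integration yields
\begin{equation}\label{eq.info}
D^\top D+\int_0^TJ_t\,\d t=\Sigma_T^{-1}.
\end{equation}

\emph{Step 2: the drifts.} For $\theta\in\R^n$ let $x^\theta_t=x_t-\Theta_t\theta$. We define $H^\theta=(\alpha^\theta,\beta^\theta)$ so that
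\begin{align}
\sigma_x\alpha^\theta_t&=\dot\Theta_t\theta+f(x^\theta_t,u_t)-f(x_t,u_t),\label{eq.alpha}\\
\sigma_y\beta^\theta_t&=h(x^\theta_t)-h(x_t).\label{eq.beta}
\end{align}
Fix $\theta,\theta'$ and put $d=\theta-\theta'$. Under either assumption, \eqref{eq.beta} gives $|\beta^\theta_t-\beta^{\theta'}_t|\le|C\Theta_td|$.

Under Assumption \ref{ass.lin}, the right side of \eqref{eq.alpha} equals $Q\Lambda_t\theta$ by \eqref{eq.hamilton}. Take $\alpha^\theta_t=\sigma_x^\top\Lambda_t\theta$. Then $|\alpha^\theta_t-\alpha^{\theta'}_t|^2=d^\top\Lambda_t^\top Q\Lambda_td$.

Under Assumption \ref{ass.lip}, $\Lambda_t=\ell_tI$ with $\ell_t>0$. Hence $\Theta_t=s_t\ell_tI$ and $\dot\Theta_t=(q-\lambda s_t)\ell_tI$. The inequality $\lambda s_t\le q$ holds at $t=0$ and persists, because \eqref{eq.scalar} gives $\dot s_t<0$ whenever $\lambda s_t=q$. Solve \eqref{eq.alpha} with the right inverse $\sigma_x^\top(\sigma_x\sigma_x^\top)^{-1}$, whose norm is at most $q^{-1/2}$. Then
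\[
|\alpha^\theta_t-\alpha^{\theta'}_t|\le\frac{(q-\lambda s_t)\ell_t+\lambda s_t\ell_t}{\sqrt q}\,|d|=\sqrt q\,\ell_t|d|.
\]

In both cases, then,
\begin{equation}\label{eq.lipH}
|H^\theta_t-H^{\theta'}_t|^2\le d^\top J_td.
\end{equation}
Since $H^0=0$, each $H^\theta$ is bounded.

\emph{Step 3: change of measure.} Let
\[
L^\theta_0=e^{\langle D\theta,\xi\rangle-\frac12|D\theta|^2},\qquad\d L^\theta_t=L^\theta_t\langle H^\theta_t,\d W_t\rangle,
\]
and define $\d\P^\theta=L^\theta_T\,\d\P$. Under $\P^\theta$, the seed keeps its law and $\xi-D\theta$ is standard normal and independent of it. By Girsanov's theorem, $W_t-\int_0^tH^\theta_s\,\d s$ is a Brownian motion. By \eqref{eq.alpha} and \eqref{eq.beta},
\begin{align*}
x^\theta_0&=m+\Sigma_0^{1/2}(\xi-D\theta),\\
\d x^\theta_t&=f(x^\theta_t,u_t)\,\d t+\sigma_x(\d w_t-\alpha^\theta_t\,\d t),\\
\d y_t&=h(x^\theta_t)\,\d t+\sigma_y(\d v_t-\beta^\theta_t\,\d t).
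\end{align*}
The path $y$ has not been altered, so $u$ and $\hat x$ are still the outputs of the policy. Thus $(x^\theta,y)$ is a closed loop under $\P^\theta$, and its terminal error is $e-\theta$. By Lemma \ref{lem.unique}, the law of $e-\theta$ under $\P^\theta$ is the law of $e$ under $\P$. That is, for every Borel set $E$,
\[
\P\{e+\theta\in E\}=\E\big[L^\theta_T\mathbf 1_{\{e\in E\}}\big].
\]

\emph{Step 4: comparison.} Take shifts, weights and a partition as in Definition \ref{def.spread}. By Step 3,
\[
\sum_ic_i\,\P\{e+\theta_i\in E_i\}\le\E\max_ic_iL^{\theta_i}_T.
\]
By \eqref{eq.lipH}, Lemma \ref{lem.comparison} applies to the processes $c_iL^{\theta_i}$. With $\eta$ as in that lemma, \eqref{eq.info} shows that $Z=\Sigma_T(D^\top\xi+\eta)$ has law $\gamma_{\Sigma_T}$. It follows that
\begin{align*}
\E\max_ic_iL^{\theta_i}_T&\le\E\max_ic_i\,e^{\theta_i^\top\Sigma_T^{-1}Z-\frac12\theta_i^\top\Sigma_T^{-1}\theta_i}\\
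&=\int\max_ic_i\,\phi_{\Sigma_T}(z-\theta_i)\,\d z,
\end{align*}
which is \eqref{eq.spread}.
\end{proof}

\begin{Remark}
Let $\ell\ge0$ be a Borel loss whose sublevel sets are convex and symmetric. Integrating the bound over these sets gives $\E\,\ell(e_T)\ge\int\ell\,\d\gamma_{\Sigma_T}$. For quadratic $\ell$ this is the bound of \cite{bz} with averaged Jacobians replaced by their worst-case values. Theorem \ref{thm.ceiling} also gives a strong converse. Under Assumption \ref{ass.lip}, a ball of squared radius $(1-\epsilon)ns_T$, $0<\epsilon<1$, is occupied at time $T$ with probability at most $F_n((1-\epsilon)n)\le e^{-n\epsilon^2/4}$.
\end{Remark}

\begin{Remark}
If $\Sigma_0\succeq s_0I$, the excess initial randomness can be placed in the seed, and the bound computed from $s_0$ remains valid. In particular, \eqref{eq.intro} holds for every initial law. For initial variances above $q/\lambda$, the resulting bound is not claimed to be sharp.
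\end{Remark}

\subsection{Control Design Approaching the Ceiling}

\begin{Theorem}\label{thm.attain}
Let $f(x,u)=Ax+Bu$ with $(A,B)$ controllable and $u$ unconstrained. Let $h(x)=Cx$, $\sigma_y=I$, $\sigma_x\sigma_x^\top=Q$ and $\Sigma_T\succ0$. For every Borel set $\S$ and $\epsilon>0$, there is a policy such that, for every initial mean $m$,
\[
\P\{x_T\in\S\}\ge\bar p(\Sigma_T,\S)-\epsilon.
\]
Consequently, the supremum in Problem \ref{prob} equals $\bar p(\Sigma_T,\S)$ under either assumption.
\end{Theorem}
\begin{proof}
Choose $a$ with $\gamma_{\Sigma_T}(\S-a)\ge\bar p(\Sigma_T,\S)-\epsilon/2$, and let $0<\tau<T$. On $[0,T-\tau)$, apply $u=0$ and run the Kalman--Bucy filter \cite{kb} from $\hat x_0=m$. The error at time $T-\tau$ has law $\N(0,\Sigma_{T-\tau})$. On $[T-\tau,T]$, apply
\[
u_t=B^\top e^{A^\top(T-t)}G_\tau^{-1}\big(a-e^{A\tau}\hat x_{T-\tau}\big),
\]
where $G_\tau=\int_0^\tau e^{At}BB^\top e^{A^\top t}\,\d t\succ0$. Then
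\[
x_T-a=e^{A\tau}e_{T-\tau}+\int_{T-\tau}^Te^{A(T-t)}\sigma_x\,\d w_t.
\]
This vector is centered Gaussian. Its covariance does not depend on $m$ and tends to $\Sigma_T$ as $\tau\to0$. Its law therefore converges to $\gamma_{\Sigma_T}$ in total variation, which proves the first claim.

This system satisfies Assumption \ref{ass.lin}. With $A=-\lambda I$, $B=I$, $C=\sqrt\mu\,I$ and $Q=qI$, it satisfies Assumption \ref{ass.lip}. Theorem \ref{thm.ceiling} gives the matching upper bound.
\end{proof}

Thus, for a convex goal and deadline $T$, a specification $p_g^*>\bar p(\Sigma_T,\S)$ cannot be met by any system in the class, whatever certificate is used. Any $p_g^*<\bar p(\Sigma_T,\S)$ is met by the linear system from all initial states.

The drift in \cite{black} is also assumed bounded, but this alone does not lower the supremum. For fixed $m$, replace $x$ and $u$ in $-\lambda x+u$ by their projections onto a large ball. Assumption \ref{ass.lip} is preserved, and the closed loop changes only on an event of arbitrarily small probability.

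\subsection{Observer Error Bounds over Long Horizons}

The certificates in \cite{black} assume that $\P\{\sup_{t\ge0}|e_t|\le\epsilon\}\ge1-\delta$ for some finite $\epsilon$ and some $\delta<1$. The next result shows what can hold in place of this.

\begin{Theorem}\label{thm.observer}
Suppose that Assumption \ref{ass.lip} holds, and consider any closed loop on $[0,\infty)$.
\begin{enumerate}
\item[(i)] For all $\epsilon,\tau,T>0$,
\[
\P\Big\{\sup_{t\le T}|e_t|\le\epsilon\Big\}\le F_n(\epsilon^2/\bar s_\tau)^{\lfloor T/\tau\rfloor}.
\]
In particular, $\sup_{t\ge0}|e_t|=\infty$ almost surely.
\item[(ii)] If $\kappa>0$ and $s_\infty=q/(\lambda+\kappa)$, then almost surely
\[
\liminf_{T\to\infty}\frac{\sup_{t\le T}|e_t|}{\sqrt{2s_\infty\log T}}\ge1.
\]
For the Kalman--Bucy filter on the linear system with $A=-\lambda I$, $Q=qI$ and $C=\sqrt\mu\,I$, the ratio converges to $1$ almost surely.
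\end{enumerate}
\end{Theorem}
\begin{proof}
Let $E_j=\{|e_{i\tau}|\le\epsilon,\ 1\le i\le j\}$, which belongs to $\F_{j\tau}$, and suppose $\P(E_j)>0$. Under $\P(\cdot\mid E_j)$, the system restarted at time $j\tau$ is a closed loop with $s_0=0$ and seed $(\zeta,x_{j\tau},y|_{[0,j\tau]})$. Theorem \ref{thm.ceiling} gives $\P(E_{j+1}\mid E_j)\le F_n(\epsilon^2/\bar s_\tau)$. Multiplying these bounds proves (i).

For (ii), fix $\tau$ and $0<b<b'<1$. For large integers $N$, the Gaussian tail gives
\[
1-F_n(2b\log N)\ge1-F_1(2b\log N)\ge N^{-b'}.
\]
By (i), the event $\{\sup_{t\le N\tau}|e_t|^2\le2b\bar s_\tau\log N\}$ then has probability at most $\exp(-N^{1-b'})$. By the Borel--Cantelli lemma, it occurs only finitely often. Letting $b\to1$ and $\tau\to\infty$ along sequences proves the lower bound, since $\bar s_\tau\to s_\infty$.

For the linear system, put $g_t=\exp(-\int_0^t(\lambda+\mu s_r)\,\d r)$. The filter error is $e_t=g_t(e_0+M_t)$, where $M$ is an $n$-dimensional Brownian motion run with the clock $r_t=s_t/g_t^2-s_0$. Since $\lambda+\mu s_\infty=\kappa$, we have $\log r_t\sim2\kappa t$. The law of the iterated logarithm now gives $\limsup_{t\to\infty}|e_t|/\sqrt{2s_\infty\log t}=1$, which yields the matching upper bound.
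\end{proof}

Hence the observer assumption of \cite{black} cannot hold for these systems. Its finite-horizon version requires $1-\delta\le F_n(\epsilon^2/\bar s_\tau)^{\lfloor T/\tau\rfloor}$ for every $\tau>0$. Taking $\hat x\equiv0$ also shows that no policy confines the state to a bounded set forever with positive probability.

\section{Case Studies}

This section evaluates the ceiling in an example, shows that binary tests cannot produce it, and examines two of its hypotheses. All values are computed from closed-form expressions.

\subsection{A Planar Goal}

The planar study in \cite{black} uses $\sigma_x=2I$, $h(x)=x$, $\sigma_y=I/4$, a disc of radius $0.05$, and $T=1$. These data give $q=4$ and $\mu=16$. For any globally $\lambda$-Lipschitz drift, Theorem \ref{thm.ceiling} gives
\[
\P\{x_1\in\S\}\le1-\exp\Big(-\frac{\lambda+\kappa\coth\kappa}{3200}\Big),
\]
with $\kappa=\sqrt{\lambda^2+64}$. By Theorem \ref{thm.geometry}(ii), the same bound holds for every goal of that area. Some values are:
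\begin{center}
\begin{tabular}{c|c|c|c|c}
$\lambda$ & $0$ & $10$ & $100$ & $1000$\\ \hline
Ceiling & $0.0025$ & $0.0071$ & $0.061$ & $0.46$
\end{tabular}
\end{center}
Probability $0.55$ requires $\lambda>1277$, and probability $0.95$ requires $\lambda>4793$. This does not contradict the simulations in \cite{black}. The drift used there is singular on the boundary of the goal, and success there means that the goal was reached at some time before the deadline.

\subsection{Why Binary Tests Do Not Suffice}

Let $\Phi$ be the standard normal distribution function. For intervals on the line, Theorem \ref{thm.geometry}(i) needs only the case $N=2$ of \eqref{eq.spread}. Indeed, that case implies that $z\mapsto\Phi^{-1}(\P\{e\le z\})$ is $1$-Lipschitz when $\Sigma=1$. In the plane, two shifts are no longer enough.

Let $Y\in\R^2$ have density $c^2e^{-c|z|}/(2\pi)$ with $c=\sqrt{\pi/2}$, and let $\eta\sim\N(0,I)$. The negative score of $Y$ is $S=cY/|Y|$, so its Fisher information is $(\pi/4)I\preceq I$. Since $c=\E|\eta|$, the vector $S$ has the law of $\E[\eta\mid\eta/|\eta|]$.

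Fix a unit vector $\theta$ and a Borel set $E$ such that neither $E$ nor its complement is null. Put $a(t)=\P\{Y+t\theta\in E\}$. By Jensen's inequality, for every real $r$,
\begin{align*}
a'(t)&=\E\big[\langle S,\theta\rangle\mathbf 1_{\{Y+t\theta\in E\}}\big]\\
&\le\E(\langle\eta,\theta\rangle-r)_++r\,a(t).
\end{align*}
The choice $r=-\Phi^{-1}(a(t))$ gives $\frac{\d}{\d t}\Phi^{-1}(a(t))\le1$. So no test between two translates of $Y$ outperforms the best test between the same translates of $\eta$. In other words, $Y$ satisfies \eqref{eq.spread} with $\Sigma=I$ and $N=2$. Nevertheless,
\begin{align*}
\P\{|Y|\le\tfrac12\}&=1-(1+\tfrac c2)e^{-c/2}>0.130,\\
\P\{|\eta|\le\tfrac12\}&=1-e^{-1/8}<0.118.
\end{align*}
Thus the Fisher information bound and all two-point comparisons together do not imply the ceiling, even for a disc.

\subsection{Two Hypotheses That Cannot Be Dropped}

\emph{Convexity of the goal.} Take $n=1$, $\sigma_x=1$, $h=0$ and $x_0=0$. Let $f(x)=-x$ for $x\ge0$ and $f(x)=-x/2$ for $x<0$. Then $q=\lambda=1$, $\mu=0$, and $s_T\to1/2$. The law of $x_T$ converges in total variation to the stationary density $\rho$, which is proportional to $e^{-x^2}$ for $x\ge0$ and to $e^{-x^2/2}$ for $x<0$.

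This density is not real analytic, so it is not a mixture of translates of $\phi_{1/2}$. Such mixtures form a convex, weakly closed set of probability measures. By the Hahn--Banach theorem, some Lipschitz $g:\R\to[0,1]$ satisfies
\[
\int g\rho>\sup_a\int g(x)\phi_{1/2}(x-a)\,\d x.
\]
Let $\S=\bigcup_{j\in\mathbb Z}[j\delta,j\delta+\delta g(j\delta)]$. Replacing $g$ by $\mathbf 1_\S$ changes each integral by $O(\delta)$, uniformly in $a$, because the densities have uniformly bounded variation. For small $\delta$ and large $T$, it follows that $\P\{x_T\in\S\}>\bar p(s_T,\S)$.

\emph{Constant measurement noise.} Take $n=1$, $f(x,u)=u$, $\sigma_x=1$, $h=0$, and $\sigma_y(x)=2+\tanh x$. The quadratic variation of $y$ reveals $x_t$ exactly, so a policy can implement $u=-kx$. As $k\to\infty$, the probability of lying in any neighborhood of the origin at time $T$ tends to one. With state-dependent measurement noise there is therefore no ceiling in general, even when that noise is Lipschitz and uniformly nondegenerate.

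\section{Conclusion}

For systems with globally Lipschitz drift and sensor, constant nondegenerate noise matrices, and a known initial state, this paper found the supremum of the probability of occupying a convex goal at a deadline. It is a Gaussian probability determined by a Riccati equation, and a linear system approaches it. For fixed Lipschitz constants and noise levels, no nonlinearity in the plant, sensor or policy improves on it. The same bound rules out all-time observer guarantees and gives the least growth rate of the estimation error.

Several cases remain open. They include state-dependent process noise, nonlinear drifts with initial variance above $q/\lambda$, and the exact limit for remaining in the goal over an interval of time.

\appendices

\section{Proof of Lemma \ref{lem.comparison}}\label{app.comparison}

Fix $r>1$. Let $\beta$ be an auxiliary $n$-dimensional Brownian motion, put $a^i_t=J_t^{1/2}\theta_i$, and let
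\[
X^i_t=\exp\Big(\int_t^T\langle a^i_s,\d\beta_s\rangle-\frac12\int_t^T|a^i_s|^2\,\d s\Big).
\]
For $l\in(0,\infty)^N$, define
\[
F(t,l)=\E\,\big\|(l_1X^1_t,\dots,l_NX^N_t)\big\|_r .
\]
In the variables $\log l_i$, each derivative of the norm $\|l\|_r$ is bounded by a constant times $\sum_il_i$. Hence one may differentiate under the expectation. The function $F$ is $C^{1,2}$ and solves the backward equation
\[
\partial_tF+\tfrac12\sum_{i,j}l_il_j\,\partial_{ij}F\,\langle a^i_t,a^j_t\rangle=0,\quad F(T,l)=\|l\|_r.
\]

The norm $\|l\|_r$ is homogeneous of degree one, and for $i\ne j$,
\[
\partial_{ij}\|l\|_r=(1-r)(l_il_j)^{r-1}\|l\|_r^{1-2r}\le0.
\]
The function $F$ inherits both properties. Put $\omega_{ij}=-l_il_j\partial_{ij}F$, which is nonnegative for $i\ne j$. Euler's identity gives $\sum_jl_j\partial_{ij}F=0$. Therefore, for any vectors $b^1,\dots,b^N$,
\[
\sum_{i,j}l_il_j\,\partial_{ij}F\,\langle b^i,b^j\rangle=\sum_{i<j}\omega_{ij}|b^i-b^j|^2.
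\]
By It\^o's formula, the drift of $F(t,L_t)$ is
\[
\tfrac12\sum_{i<j}\omega_{ij}(t,L_t)\big(|H^i_t-H^j_t|^2-|a^i_t-a^j_t|^2\big)\le0.
\]
So $F(t,L_t)$ is a nonnegative local supermartingale, and $\E\|L_T\|_r\le\E F(0,L_0)$. Finally, $\max_il_i\le\|l\|_r\le N^{1/r}\max_il_i$, and letting $r\to\infty$ proves the lemma.

\section{Proof of Lemma \ref{lem.moment}}\label{app.moment}

The argument combines the variational method of \cite{cek} with Caffarelli's contraction theorem \cite{caffarelli}, in the following form \cite[Thm.~1]{fgp}. Let $e^{V}\gamma$ and $e^{-U}\gamma$ be probability measures with $V$ and $U$ convex, the first with finite second moment and the second with compact support. Then the first is pushed forward to the second by a $1$-Lipschitz map $\nabla\chi$, with $\chi$ convex and $C^1$.

The barycenter of $\nu$ lies in the interior of $K$, so $K$ contains a centered ball of some radius $2r>0$. Write $\psi^*$ for the Legendre transform. Let $\mathcal C$ be the set of convex $C^1$ functions $\psi$ such that $\nabla\psi$ is $1$-Lipschitz, $\nabla\psi$ takes values in $K$, and $\int\psi^*\d\nu<\infty$. This set contains $\psi(z)=\max_{a\in K}(\langle a,z\rangle-|a|^2/2)$, whose gradient is the projection onto $K$. For $\psi\in\mathcal C$, the convex function $\psi^*$ is finite, and hence bounded, near the origin. Thus $\psi$ grows at least linearly. Define
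\[
\mathcal J(\psi)=\log\int e^{-\psi}-\int\psi^*\,\d\nu.
\]

\emph{A maximizer exists.} The value of $\mathcal J$ is unchanged by adding a constant to $\psi$. Because $\nu$ is centered, it is also unchanged by translating $\psi$. We may therefore normalize so that $\min\psi=\psi(0)=0$, which gives $\psi^*\ge0$. Put $M=\int\psi^*\d\nu$.

For $|a|\le r$, convexity bounds $\psi^*(a)$ by its average over the ball of radius $r$ about $a$. This average is at most $c_1M$, since the density of $\nu$ is bounded below on $K$. Hence
\[
\psi(z)\ge\max\{0,\;r|z|-c_1M\},
\]
and so $\mathcal J(\psi)\le c_2+n\log(1+M)-M$, where $c_1,c_2$ depend only on $K$. It follows that $M$ is bounded along a normalized maximizing sequence $\psi_j$.

By the Arzel\`a--Ascoli theorem, a subsequence converges in $C^1_{\rm loc}$ to some $\psi$. Dominated convergence gives $\int e^{-\psi_j}\to\int e^{-\psi}$. Since $\psi^*\le\liminf\psi_j^*$, Fatou's lemma gives $\int\psi^*\d\nu\le\liminf\int\psi_j^*\d\nu$. Thus $\psi\in\mathcal C$ maximizes $\mathcal J$.

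\emph{The maximizer is a moment map.} Add a constant so that $\rho=e^{-\psi}\d z$ is a probability measure. All its moments are finite, and $|z|^2/2-\psi$ is convex. The contraction theorem gives a convex $\chi$ whose gradient is $1$-Lipschitz and pushes $\rho$ forward to $\nu$. By continuity, $\nabla\chi$ takes values in $K$. Since $\chi^*(\nabla\chi(z))=\langle z,\nabla\chi(z)\rangle-\chi(z)$ is $\rho$-integrable, $\chi\in\mathcal C$. By the inequalities of Jensen and Fenchel,
\begin{align*}
\mathcal J(\chi)&=\log\int e^{\psi-\chi}\,\d\rho-\int\chi^*(\nabla\chi)\,\d\rho\\
&\ge\int\big(\psi(z)-\langle z,\nabla\chi(z)\rangle\big)\,\d\rho\\
&\ge-\int\psi^*(\nabla\chi)\,\d\rho=\mathcal J(\psi).
\end{align*}
Maximality forces equality in Jensen's inequality. So $\psi-\chi$ is constant, and $\nabla\psi$ pushes $\rho$ forward to $\nu$.

If $K$ is a centered ball, run the same argument over the rotation invariant members of $\mathcal C$. The function $\chi$ is then rotation invariant, by uniqueness of the Brenier map.

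\section{Proof of Lemma \ref{lem.unique}}\label{app.unique}

This is the standard Girsanov argument; cf.\ \cite[Prop.~5.3.10]{ks}. Along any closed loop, $f(0,u_t)$ is integrable on $[0,T]$, because $f(x_t,u_t)$ is integrable and $f$ is Lipschitz in $x$. Picard iteration therefore expresses $x$ as a Borel nonanticipative function of $(\zeta,\xi,w,y)$ that depends only on the system and the policy. Consequently, $Z=(w,\sigma_y^{-1}y)$ satisfies
\[
\d Z_t=b_t(\zeta,\xi,Z)\,\d t+\d W_t
\]
for a fixed nonanticipative functional $b$, with $\int_0^T|b_t|^2\d t<\infty$ almost surely.

Let $\tau_j$ be the first time that $\int_0^t|b_s|^2\d s$ reaches $j$. Girsanov's theorem gives an equivalent measure, equal to $\P$ on $\F_0$, under which $\tilde Z_t=W_t+\int_0^{t\wedge\tau_j}b_s\,\d s$ is a Brownian motion. The processes $\tilde Z$ and $Z$ agree up to $\tau_j$, and the density between the two measures is a fixed functional of $(\zeta,\xi,\tilde Z)$. This determines the law of $(\zeta,\xi,Z)$ on the event $\{\tau_j>T\}$. These events increase to an event of probability one as $j\to\infty$, which proves the lemma.

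\end{document}
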